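# How many arcs must a polynomial out-of-kilter algorithm put out of kilter?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The out-of-kilter algorithm never lets an in-kilter arc leave kilter, and it can take exponential time. Its scaling version is fast, but protects only some of the arcs. We ask how many arcs must lose this protection, and show that in the worst case a constant fraction must. The result covers every method that starts from zero potentials and changes flows and potentials in turn, by any rule, until the optimality conditions hold. We construct networks with m arcs, data of polynomial bit length and a single out-of-kilter arc at the start. On them, such a method needs more than quasi-polynomially many steps if it keeps the flow feasible and only o(m) different arcs are ever out of kilter. On a second family, with n nodes and O(n³) arcs, many of them parallel, 2^{Ω(n)} steps are needed unless violations reach Ω(n) different nodes.

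**Keywords:** network flow, minimum cost flow, out-of-kilter algorithm, lower bound, depth-robust graph.

## 1. Introduction

Consider a directed network G = (N, A) with n nodes and m arcs, where parallel arcs are allowed. The capacities c(e), costs b(e) and supplies v(x) are finite integers. A *state* is a pair (f, π), where 0 ≤ f ≤ c and π is a real vector of node potentials. A node x is *balanced* if its outflow minus its inflow equals v(x). The flow f is *feasible* if all nodes are balanced. The minimum cost flow problem asks for a feasible f that minimizes ∑ b(e)f(e).

For an arc e from x to y, put b^π(e) = b(e) − π(x) + π(y). The arc is *in kilter* if

$$b^\pi(e)>0\ \Rightarrow\ f(e)=0,\qquad b^\pi(e)<0\ \Rightarrow\ f(e)=c(e).$$

A state is *optimal* if all nodes are balanced and all arcs are in kilter.

THEOREM 1.1 (see Ahuja, Magnanti and Orlin, 1993) *If a feasible flow exists, then an optimal state exists, and for integer data it can be taken integral. If (f, π) is optimal, then a feasible flow f′ has minimum cost exactly when (f′, π) is optimal.*

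A *run* is a finite sequence of states that starts with π = 0, ends in an optimal state, and at each step changes only f or only π. The changes are otherwise arbitrary and may be chosen with knowledge of the optimum. The *length* of the run is the number of changes of π.

A *defect* of a run is an arc that is out of kilter in at least one of its states, or a node that is unbalanced in at least one of them. Thus defects are counted over the whole run. If all flows of the run are feasible, its defects are just the arcs that are ever out of kilter.

We call a network *nearly solved* if its costs are nonnegative and it has a feasible flow f₀ such that exactly one arc is out of kilter in (f₀, 0). On such a network the out-of-kilter algorithm produces a run with one defect. We ask how many defects a *short* run must have.

Theorem 4.1 shows that in the worst case a run of polynomial, or even quasi-polynomial, length has Ω(m) defects. Theorem 5.1 shows, using parallel arcs, that a run of length 2^{o(n)} can need Ω(n) defects. Both orders are best possible.

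## 2. The out-of-kilter invariant and earlier work

The algorithm of Minty (1960) and Fulkerson (1961) rests on the invariant that an arc in kilter stays in kilter. Polynomial scaling versions were proposed by Ciupală (2005) and Ghiyasvand (2014); see also the cycle-canceling algorithms of Sokkalingam, Ahuja and Orlin (2000).

Ciupală describes her algorithm as keeping the invariant. However, its shortest path computations ignore arcs whose residual capacity is below the scaling parameter Δ. Nothing protects those arcs, and the running time analysis does not require it. This is the origin of our question. One might hope that a more careful method would need to sacrifice only a few arcs.

The closest earlier result is that of Zadeh (1973), whose networks force exponentially many successive shortest paths. Disser and Skutella (2019) gave a simpler recursive gadget. In our terms, these examples concern runs with a single defect, and their analysis stops applying when a second arc is released. Taking many copies does not give a constant fraction either: each copy needs ω(log m) arcs to force superpolynomial length, so only o(m/log m) copies fit. We know of no earlier superpolynomial bound that tolerates linearly many defects.

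We borrow three ideas. The fold of Section 3 is a form of the crossing gadget of Zadeh and of Disser and Skutella. Simulating a circuit with geometrically decreasing capacities goes back to Goldschlager, Shaw and Staples (1982). Finally, we use depth-robust graphs, which were introduced by Erdős, Graham and Szemerédi (1975), in the following form.

THEOREM 2.1 (Schnitger, 1983) *For every 0 < θ′ < 1 there are constants d ≥ 1 and 0 < κ ≤ 1 with the following property. For infinitely many h there is an acyclic digraph on h vertices, with in-degrees and out-degrees at most d, in which a path with at least h^{θ′} edges survives the deletion of any set of at most κh edges.*

## 3. Networks that evaluate circuits

We first make the potentials evaluate a circuit, in such a way that each defect damages at most one gate.

A *circuit* is an acyclic multigraph with exactly two sources, s and t. Its other nodes are *gates* and its arcs are *links*. A link from x to y has an integer offset β and *offers* the value π(x) + β to y. A gate with r entering links has a rank i ∈ {1, …, r} and is meant to take the i-th smallest offer. In particular, gates can express minima, maxima and medians.

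Given a circuit and an integer Λ > 0, we build a network in which, for the moment, flows may be negative. In reverse topological order, put

$$w(y)=1+\sum_{\text{links }(y,z)}w(z).$$

- A link (x, y) with offset β has cost −β and flow bounds ±w(y).
- A gate y with r entering links and rank i has demand (r − 2i + 1)w(y).
- The supply of s is zero, and that of t makes the total supply zero.
- One further arc (s, t), the *driver*, has cost Λ and flow bounds ±w(s).

In the kilter conditions, the lower bound takes the place of zero.

A *passage* is a sequence of states of this network, changing only f or only π at each step, in which π(s) − π(t) starts at −Λ and ends at Λ. Its length and defects are defined as for runs.

LEMMA 3.1 *A change of variables turns this network into a nearly solved network, each run of which is a passage with the same length and defects. Its data have O(n log m + log C) bits, where C bounds Λ and the absolute values of the offsets.*

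*Proof.* The total flow on the links leaving a node y always has absolute value less than w(y). The inflow that a gate needs therefore has absolute value less than rw(y), and its entering links can provide it. Treating the gates in reverse topological order and then balancing s with the driver, we obtain a feasible flow.

In every feasible flow the driver is strictly between its bounds, by balance at s. So it is in kilter exactly when π(s) − π(t) equals its cost.

Let (f₀, π₀) be an integral optimal state for the problem in which the driver costs −Λ. Then π₀(s) − π₀(t) = −Λ. Under the true costs, only the driver is out of kilter.

Now replace b by b^{π₀} and π by π − π₀. Reverse every arc of negative cost, negating its flow. Shift the flows so that all lower bounds are zero, and adjust the supplies accordingly. These operations preserve balance and kilter status, and the result is nearly solved. In the old variables, a run starts at π₀ and ends with π(s) − π(t) = Λ.

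Finally, w ≤ (m + 1)^n, and π₀ can be taken to consist of shortest path distances in the residual network of f₀. This bounds the data. ■

Fix a passage of length T. Interpolating its potential vectors linearly gives a path π(τ), 0 ≤ τ ≤ T, with T linear pieces. Call a gate *sound* if neither the gate nor any link entering it is a defect.

LEMMA 3.2 *At every time τ, the potential of a sound gate of rank i is its i-th smallest offer.*

*Proof.* On each linear piece the flow is fixed, and for a fixed flow the kilter condition of an arc is convex in π. So at every time the gate y is balanced and its r entering links are in kilter. A link offering more than π(y) carries w(y), and one offering less carries −w(y).

By balance, the inflow of y lies strictly between (r − 2i)w(y) and (r − 2i + 2)w(y), whatever the leaving links carry. If π(y) exceeded the i-th smallest offer, at least i links would carry −w(y), and the inflow would be at most (r − 2i)w(y). If π(y) were below that offer, at least r − i + 1 links would carry w(y), and the inflow would be at least (r − 2i + 2)w(y). ■

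From now on, the name of a node also denotes its potential as a function of time. Subtracting (s + t)/2 from all potentials, we may assume t = −s.

A function *makes K sweeps of amplitude a > 0* if there are times τ₀ < … < τ_K at which it is alternately at most −a and at least a. The *fold* of a pair (p, q) at scale γ is the pair

$$p'=\operatorname{med}(p-\gamma,\ q,\ p+\gamma),\qquad q'=\operatorname{med}(q-\gamma,\ p,\ q+\gamma).$$

It moves each component by at most γ.

LEMMA 3.3 *(a) The difference of two potentials makes at most T sweeps. (b) If p − q makes K sweeps of amplitude 3γ in some time interval, then p′ − q′ makes 3K sweeps of amplitude γ in that interval.*

*Proof.* (a) Each sweep overlaps a linear piece whose slope has the direction of that sweep. These directions alternate, so each sweep needs a new piece.

(b) With x = p − q we have p′ − q′ = x − 2 med(−γ, x, γ). During an upward sweep, x takes the values −3γ, −γ, γ, 3γ in this order. At those times p′ − q′ equals −γ, γ, −γ, γ. Downward sweeps are symmetric. ■

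A chain of ℓ sound folds at scales decreasing by a factor of 3 thus forces length 3^ℓ. The difficulty is to retain a long chain when a constant fraction of the gates, chosen by an adversary, behave arbitrarily.

## 4. A constant fraction of the arcs

Our circuit consists of *cells* of bounded size. Each cell z has an interval Q(z) of scales and an interval I(z) of time slots. During its slots it folds its input once and then passes it through its children, one after another.

Two kinds of disjointness make this work. The children of a cell use disjoint scales, so their numbers of sweeps multiply. The parents of a cell use disjoint slots, so a damaged parent cannot interfere with the others.

The first lemma supplies a graph with both properties that also resists damage.

LEMMA 4.1 *For every 0 < θ′ < 1 there are constants B ≥ 2 and ε′ > 0 such that, for infinitely many h, there is a digraph with between hB^h/2 and hB^h vertices, called cells, with the following properties. Put D = (B + 1)^{h+1}. Each cell z has nonempty intervals Q(z), I(z) ⊆ {1, …, D}, and:*

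1. *z has at most B children. Their Q-intervals are pairwise disjoint subsets of Q(z) ∖ {min Q(z)}. Any two Q-intervals of cells are nested or disjoint.*
2. *z has at most B parents. Their I-intervals are pairwise disjoint subsets of I(z) ∖ {min I(z)}.*
3. *Let Z be a set of at most ε′hB^h cells. Put α(z) = 0 if z or one of its children lies in Z, and otherwise let α(z) be 1 plus the sum of α over the children of z. Then some cell has α(z) ≥ 2^g − 1, where g = ⌈h^{θ′}⌉.*

*Proof.* Let H be a graph from Theorem 2.1, with its vertices 1, …, h in topological order. Put η = κ/(5d). Choose an integer M ≥ 2 so large that ζ = M(1 − η)^{M−1} satisfies 4ζ^η ≤ η. Choose an integer B ≥ (dM)²/η, and put ε′ = η/(B + 1).

*Cells.* For 1 ≤ u ≤ h, layer u consists of the B^h tuples

$$z=(\sigma_1,\dots,\sigma_u;\ \xi_{u+1},\dots,\xi_h)$$

with entries in {1, …, B}. Identify {1, …, D} with the words of length h + 1 over {0, …, B}, in lexicographic order. Let Q(z) consist of the words beginning with σ₁…σ_u. Let I(z) consist of the words beginning with ξ_h ξ_{h−1}…ξ_{u+1}.

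*Children.* Let (u, u′) be an edge of H. Fixing σ₁, …, σ_u and ξ_{u′+1}, …, ξ_h defines a *box* of this edge. The box contains L = B^{u′−u} *left* cells from layer u and L *right* cells from layer u′. In every box, each left cell draws M right cells uniformly at random. All draws are independent.

We discard a cell z of layer u in either of two cases:

- two draws made by z yield cells with the same σ_{u+1};
- two draws that yield z are made by cells with the same ξ_u.

Here draws for all edges of H are counted, and the two cells may coincide. A cell z′ is a child of z if z drew z′ and neither is discarded.

Properties 1 and 2 now follow from the prefixes. In particular, the first word of Q(z) or of I(z) continues its prefix with the letter 0, which no child or parent uses.

*Fixing the draws.* A cell makes at most dM draws, so the first case has probability at most (dM)²/(2B). For each value of ξ_u, the expected number of draws that yield z and come from cells with this value is at most dM/B. By independence, the second case has probability at most B(dM/B)²/2. Hence z is discarded with probability at most η.

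Call a box *bad* if it has a set Y of at least ηL right cells such that at least ηL left cells have fewer than two draws in Y. For a fixed such Y, a given left cell has fewer than two draws in Y with probability at most ζ. So a box is bad with probability at most 4^L ζ^{ηL} ≤ η.

Let φ₁ be the fraction of discarded cells. Let φ₂ be 1/(dh) times the sum, over the edges of H, of the fraction of bad boxes. The expectation of φ₁ + φ₂ is at most 2η. Fix draws for which φ₁ + φ₂ ≤ 2η. Since η ≤ 1/5, more than half of the cells remain.

*Property 3.* Extend α by zero to the discarded cells. At most a fraction φ₁ + η of all hB^h cells then have α = 0.

Choose ω = (σ₁, …, σ_h; ξ₁, …, ξ_h) uniformly at random. It determines a cell z_u in each layer u. Call an edge (u, u′) of H *lost* if

$$\alpha(z_u)<1+2\alpha(z_{u'}).$$

Condition on the box of this edge that ω determines. Then z_u is a uniform left cell and z_{u′} is a uniform right cell. Suppose that the box is not bad. Let Y consist of ⌈ηL⌉ right cells with the largest values of α, and let a be the minimum of α on Y.

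Fewer than ηL right cells have α > a. Fewer than ηL left cells have fewer than two draws in Y. Every other left cell z with α(z) > 0 satisfies α(z) ≥ 1 + 2a. This is clear if a = 0. If a > 0, neither z nor any cell of Y was discarded, so its two draws in Y are distinct children.

The probability that the edge is lost is therefore at most 2η, plus its fraction of bad boxes, plus the fraction of layer u on which α = 0. Each u is the tail of at most d edges, so the expected number of lost edges is at most

$$dh\,(2\eta+\varphi_2+\varphi_1+\eta)\le 5\eta dh=\kappa h .$$

Fix ω with at most κh lost edges. By Theorem 2.1, H has a path of g edges none of which is lost. At its first vertex u we have α(z_u) ≥ 2^g − 1. ■

We now turn the cells into a circuit. Put

$$U=3^D,\qquad \Lambda=14DU,\qquad \gamma_j=3^{D-j}\quad(0\le j\le D),\qquad \rho(Q)=\sum_{j\in Q}\gamma_j .$$

For 1 ≤ i ≤ D, *slot i* consists of the times at which |s − 6iU| ≤ U.

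A *selector* has several options x_a, each of them a potential plus an integer constant. The options are assigned pairwise disjoint intervals [i_a, i′_a] of slots. Using minimum gates and one maximum gate, the selector computes

$$\max_a\ \min\{x_a,\ \ s-(6i_a-3)U,\ \ t+(6i'_a+3)U\}.$$

In a slot of [i_a, i′_a], the last two terms of the a-th minimum are at least 2U. In any other slot, one of them is at most −2U. Hence, in the slots of [i_a, i′_a], a selector with sound gates returns x_a whenever |x_a| ≤ 2U, regardless of the other options.

A cell is formally described below. Selections and medians of pairs are taken componentwise.

```
CELL z, with children z_1, ..., z_r in increasing order of Q;
BEGIN
  IN(z) := the selection among the options
      (s − 6iU, t + 6iU), for the single slot i = min I(z);
      P_{a−1}(y), for the slots I(y), whenever z is the a-th child of y;
  P_0(z) := the fold of IN(z) at scale γ_j, where j = min Q(z);
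  FOR a = 1, ..., r let P_a(z) denote OUT(z_a);
  OUT(z) := med( IN(z) − ρ(Q(z)), P_r(z), IN(z) + ρ(Q(z)) );
END.
```

This circuit is acyclic. To see this, traverse the inclusion forest of the distinct Q-intervals depth first, from left to right. List the gates of IN(z) and P₀(z) on entering Q(z), and those of OUT(z) on leaving it. Every gate then follows its inputs.

THEOREM 4.1 *For every 0 < θ < 1 there is ε > 0 such that, for infinitely many m, there is a nearly solved network with m arcs and data of m^{O(1)} bits on which every run with at most εm defects has length at least*

$$2^{\,2^{(\log_2 m)^{\theta}}}.$$

*Proof.* Take θ < θ′ < 1, and apply Lemma 3.1 to the circuit above. Each cell has O(B) links, so m = Θ(hB^h). Thus log m = Θ(h) and D = m^{O(1)}, which bounds the data. Choose ε > 0, independent of h, such that εm ≤ ε′hB^h.

Consider any passage with at most εm defects. Let Z be the set of cells that contain an unsound gate. Then |Z| ≤ εm, so Lemma 4.1 gives a cell z* with α(z*) ≥ 2^g − 1.

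Put i = min I(z*). The potential s moves continuously from −7DU to 7DU. So there is a time interval J, contained in slot i, during which s moves from 6iU − U to 6iU + U.

Call a pair of potentials a *(j, K)-pair* if, on J, both components have absolute value at most U + γ₁ + … + γ_j and their difference makes K sweeps of amplitude γ_j. This bound on the absolute values is less than 2U. We use two facts.

(i) Let j′ ≥ j. A pair that stays componentwise within ρ([j + 1, j′]) of a (j, K)-pair is a (j′, K)-pair, because γ_j − 2ρ([j + 1, j′]) = γ_{j′}. In particular, a (j, K)-pair is itself a (j′, K)-pair.

(ii) The fold of a (j, K)-pair at scale γ_{j+1} is a (j + 1, 3K)-pair, by Lemma 3.3(b).

*Claim.* Let z ∉ Z, i ∈ I(z) and Q(z) = [j + 1, j′]. If IN(z) is a (j, K)-pair, then OUT(z) is a (j′, 3^{α(z)}K)-pair.

We use induction on |Q(z)|. For every cell y ∉ Z, the final medians give

$$|\mathrm{OUT}(y)-\mathrm{IN}(y)|\le\rho(Q(y))\quad\text{componentwise}, \tag{1}$$

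whatever the children of y do. If α(z) = 0, the claim follows from (1) and (i).

Otherwise no child of z lies in Z. By (ii), P₀(z) is a (j + 1, 3K)-pair. Since i ∈ I(z), the selectors of z₁ return this pair throughout J. We have i ∈ I(z₁) by property 2 and min Q(z₁) > j + 1 by property 1. Using (i), we may therefore apply the induction hypothesis to z₁. The selectors of z₂ then return OUT(z₁), and we continue in the same way through all the children. Consequently P_r(z) is a (j′, 3^{α(z)}K)-pair.

The fold moves each component by at most γ_{j+1}. By (1), the child z_a moves it by at most ρ(Q(z_a)). These amounts sum to at most ρ(Q(z)), by property 1. So on J the final medians of z return P_r(z) unchanged, and the claim follows.

On J we have IN(z*) = (s − 6iU, t + 6iU), which is a (0, 1)-pair. By (i) and the claim, the difference of the components of OUT(z*) makes 3^{α(z*)} sweeps. Lemma 3.3(a) gives

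$$T\ge 3^{\,2^g-1}.$$

For large h we have g ≥ (log₂ m)^θ + 1, and the theorem follows. ■

This bound eventually exceeds m^{(log m)^C} for every constant C. So consider a polynomial algorithm whose iterates form a run with feasible flows. Started at (f₀, 0) on these networks, it must put Ω(m) arcs out of kilter that were in kilter at the start.

The proof also bears on smoothed analysis. Brunsch et al. (2015) showed that random perturbation of all arc costs makes the successive shortest path algorithm polynomial in expectation. In contrast, perturbing a small constant fraction of the costs can leave the parametric cost curve superpolynomially large, however the perturbation is chosen.

COROLLARY 4.1 *In the network of Theorem 4.1, change the costs of at most εm − 1 arcs other than the driver by arbitrary real amounts. The minimum cost, as a function of the cost of the driver, still has at least* $2^{2^{(\log_2 m)^\theta}}$ *linear pieces.*

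*Proof.* Work in the original variables of Section 3. Let −Λ = λ₀ < … < λ_T = Λ delimit the linear pieces within [−Λ, Λ]. Take optimal potentials π_a for the driver cost λ_a, so that π_a(s) − π_a(t) = λ_a. Take a flow f_a that has minimum cost at an interior point of [λ_{a−1}, λ_a], and hence on that whole interval.

By Theorem 1.1, the states (f₁, π₀), (f₁, π₁), (f₂, π₁), …, (f_T, π_T) are optimal for the respective modified problems. For the original costs they form a passage of length T, whose defects are among the changed arcs and the driver. The proof of Theorem 4.1 applies to every such passage. ■

## 5. A constant fraction of the nodes

When defects are measured against the number of nodes, the bound becomes fully exponential. We use a chain of folds in which each level reads a median of the outputs of *all* earlier levels. A damaged level can then cancel only one sound level.

Fix ℓ ≥ 2, and put

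$$\delta_j=(20\ell)^{\ell-j},\qquad \gamma_j=4\ell\delta_j,\qquad \Lambda=3\ell^2\delta_0 .$$

For 1 ≤ j ≤ ℓ, level j has four gates p_j, q_j, s_j, t_j. The gate p_j takes the median of the following offers, whose total number is odd:

- from level 0, the values s + aδ₀ for all integers a with |a| ≤ ℓ²;
- from each level 1 ≤ i < j, the 2ℓ values s_i + aδ_i for a = ±1, …, ±ℓ.

The gate q_j is defined in the same way from t and the t_i. The pair (s_j, t_j) is the fold of (p_j, q_j) at scale γ_j.

THEOREM 5.1 *For every ℓ ≥ 2 there is a nearly solved network with n = 4ℓ + 2 nodes, O(ℓ³) arcs including parallel ones, and data of O(ℓ log ℓ) bits, on which every run with k defects has length at least 3^{ℓ−2k}. The same holds if k is the number of nodes that are ever unbalanced or incident with an out-of-kilter arc.*

*Proof.* Apply Lemma 3.1 to the circuit just described. Call a level sound if its four gates are sound. With either meaning of k, at most k levels are unsound.

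Let W_j be the number of sound levels minus the number of unsound levels among 1, …, j. Call a sound level j *lasting* if W_i ≥ W_j for all i ≥ j. For each integer 0 ≤ a < W_ℓ, the level following the last visit of W to a is lasting. So at least ℓ − 2k levels are lasting. If there are none, the theorem only asserts T ≥ 1, which is clear.

Fix a lasting level j. For j′ > j put

$$R(j')=\ell\delta_j+\sum_{j<i<j'}(\gamma_i+\ell\delta_i)\ \le\ \ell\delta_j+\frac{5\ell\delta_j}{20\ell-1}\ \le\ \frac{\gamma_j}{3}.$$

We show by induction on j′ that every sound level j′ > j satisfies, at all times,

$$|p_{j'}-s_j|\le R(j'). \tag{2}$$

For a collection of offers, define its *score* at x as the number of offers at most x minus the number above x. We bound the score of the offers to p_{j′} at x = s_j + R(j′).

*Levels below j.* Their offers have median p_j, so they have score at least 1 at p_j. We have |s_j − p_j| ≤ γ_j, and γ_j < δ_i for every i < j. Moving from p_j to s_j therefore passes at most one offer of each of these j levels. Their score at s_j, and hence at x, is at least 1 − 2j ≥ 1 − 2ℓ.

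*Level j.* All its offers are at most x, so it contributes 2ℓ.

*Levels between j and j′.* If such a level i is sound, the induction hypothesis shows that its offers are at most s_j + R(i) + γ_i + ℓδ_i ≤ x. It therefore contributes 2ℓ. An unsound level contributes at least −2ℓ. Since j is lasting, these contributions have a nonnegative sum.

The total score is positive, so the median p_{j′} is at most x. The lower bound is symmetric, and (2) follows. In the same way |q_{j′} − t_j| ≤ R(j′).

Suppose now that s_j − t_j makes K sweeps of amplitude γ_j, and let j′ be the next lasting level. By (2), p_{j′} − q_{j′} makes K sweeps of amplitude γ_j/3 ≥ 3γ_{j′}. By Lemma 3.3(b), s_{j′} − t_{j′} makes 3K sweeps of amplitude γ_{j′}.

It remains to start this process. Level 0 provides a majority of the offers to each p_j and q_j. At the first lasting level j, these gates are therefore within ℓ²δ₀ of s and t respectively. So p_j − q_j makes a sweep of amplitude ℓ²δ₀ ≥ 3γ_j. Thus every lasting level triples the number of sweeps, and Lemma 3.3(a) completes the proof. ■

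## 6. Conclusions and remarks

A polynomial method that changes flows and potentials in turn cannot keep the out-of-kilter invariant on all but a vanishing fraction of the arcs.

The orders of both bounds on defects are optimal. Jumping to an optimal flow and then to optimal potentials π* is a run of length at most one with at most m defects. For nodes, Theorem 5.1 requires (1/8 − o(1))n defects for length 2^{o(n)}, whereas n defects always allow length at most m + 1. Indeed, move π along the segment from 0 to π*, and stop whenever a reduced cost changes sign. Between stops, choose f so that every arc is in kilter, ignoring balance, and finish with an optimal flow.

Parallel arcs are not essential in Theorem 4.1. Subdivide each arc, giving both halves its capacity and one half its cost. The network stays nearly solved. A run on the new network induces one on the old, and each new defect accounts for at most two old ones, namely an arc and its head. Starting from a slightly larger θ and decreasing ε gives the same statement for networks without parallel arcs.

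Two questions remain open. We do not know whether the length in Theorem 4.1 can be raised to $2^{m^{\Omega(1)}}$ with εm defects. Also, our bounds count the arcs that leave kilter at some time. We have not shown that a polynomial method must have a constant fraction of the arcs out of kilter at the same time.
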